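# Lower Bounds for Sequentially Interactive Shuffle Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequentially interactive shuffle protocol hears from each user once, in batches. Cheu, Joseph, Mao, and Peng gave such protocols for stochastic convex optimization, with error polynomially larger than that of their fully interactive protocol. We prove lower bounds for all sequential protocols that remain private when two thirds of a batch drop out. Local computation and messages are unrestricted. In high dimension, their sequential rates are optimal up to logarithms among protocols with equal batches, and any constant number of batch sizes leaves a polynomial gap to the central model. Under concentrated differential privacy, no choice of batches closes the gap: excess loss $\alpha$ requires $\Omega\big(\frac{\sqrt d}{\varepsilon\alpha}\log\min\{d,1/\alpha\}\big)$ users. This separates sequential from full interactivity. The proofs rest on a new lower bound for two parties who alternately apply random rotations to a vector.

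## 1 Introduction

Stochastic convex optimization (SCO) asks for a parameter with small expected convex loss, given $n$ samples. For $1$-Lipschitz losses on the unit ball of $\mathbb R^d$, a trusted curator can solve it privately with excess loss about $1/\sqrt n+\rho$ [BFTT19], where
$$\rho=\frac{\sqrt d}{\varepsilon n}.$$

Cheu, Joseph, Mao, and Peng [CJMP22] replaced the curator by a shuffler. Their *fully interactive* protocol queries each user many times and recovers the central rate up to logarithms. Their *sequentially interactive* protocols query each user once, and the privacy term grows to $\rho^{2/3}$, or $\rho^{4/5}$ for smooth losses. We ask how much of this loss is forced. To our knowledge, the central lower bound was the only one known for this problem with arbitrary randomizers and unrestricted rounds.

The obstacle we find is that different instances need different batch sizes. Let $n_0=\sqrt d/(\varepsilon\alpha)$. For every $T$ up to about $1/\alpha$, we construct an instance that calls for $T$ successive batches of about $n_0/T$ users. Larger batches are wasteful because a round advances the computation by only one step. Smaller batches are wasteful because the information a round can release is quadratic in its size. A user who participates once is therefore useful at only one scale of $T$.

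### 1.1 Our Contributions

1. We separate sequential from full interactivity for SCO. Under concentrated differential privacy (CDP), every robust sequential protocol needs $\Omega(n_0\log\min\{d,1/\alpha\})$ users, even if it chooses batch sizes adaptively. Full interactivity needs only $O(n_0+1/\alpha^2)$.
2. We prove a polynomial gap for every constant number $k$ of batch sizes, under both CDP and $(\varepsilon,\delta)$-DP. For $k=1$, the bounds match all four sequential guarantees of [CJMP22] up to logarithms (Table 1).
3. We derive these results from a trade-off between rounds and information for a two-party problem that we call *vector chasing*.

| Loss function | Batch sizes | $(\varepsilon,\delta)$-DP | CDP | Theorem |
|---|---|---|---|---|
| Convex | 1 | $\rho^{2/3}$ | same | 4.5 |
| Convex and smooth | 1 | $\beta^{1/5}\rho^{4/5}$ | same | 4.6 |
| Strongly convex | 1 | $\rho^{4/3}/\lambda$ | same | 4.6 |
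| Strongly convex and smooth | 1 | $\beta^{1/2}\rho^2/\lambda^{3/2}$ | same | 4.6 |
| Convex | $k$ | $\rho^{(5^k-1)/(5^k+1)}$ | $\rho^{2k/(2k+1)}$ | 4.5 |
| Convex | unrestricted | no new bound | $\rho\log(1/\rho)$ | 4.4 |

*Table 1: Lower bounds on the excess loss of robust sequential protocols when $d\ge\mathrm{poly}(1/\rho)$. The theorems give the ranges of the smoothness $\beta$ and strong convexity $\lambda$.*

We do not prove matching upper bounds for the last two rows, and we prove the logarithmic separation only under CDP. We have not optimized the required dimension.

### 1.2 Additional Related Work

Balcer et al. [BCJM21] and Cheu and Ullman [CU21] proved lower bounds for one-round robust shuffle protocols. From them we take the idea of diluting the data so that uninformative users supply the privacy noise. Some assumption such as robustness is needed, since unrestricted shuffle protocols can securely compute every finite function [BEGI25]. Dagan and Feldman [DF20] showed that locally private SCO needs interaction, and asked for multi-round lower bounds. Lowy and Razaviyayn [LR23] proved lower bounds when each group of users must be private on its own. These already show a cost for small batches, but none for large ones.

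The closest lower bound is due to Menart and Nikolov [MN25]. They count gradient queries to a CDP minibatch oracle, and they also limit information through group privacy. We count users, each of whom may compute any function of her entire loss. With a trusted curator, a single pass attains or nearly attains the central rate for smooth losses [FKT20, CGT24].

Our instance is a relative of Nesterov's chain divided between two machines [AS15, WS16]. Those multi-round bounds restrict the algorithm to spans or oracle calls. Vector chasing is a continuous form of pointer chasing [NW93], which was used for local privacy in [JMNR19]. The new difficulty is that partial knowledge of a vector passes through a rotation undiminished. Our use of conditionally independent copies resembles correlation rounding [RT12]. Charging $\Omega(d)$ information for each new direction resembles the memory lower bound of [MSSV22]. Lemma B.1 is a variant of known Fisher information bounds for private mechanisms [CCV24].

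## 2 Preliminaries

**Differential Privacy.** Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/d^2$. A mechanism is *$(\varepsilon,\delta)$-DP* if its output laws $Q,Q'$ on inputs differing in one record satisfy $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$. It is *$\varepsilon$-CDP* if their Rényi divergences satisfy $D_r(Q\|Q')\le r\varepsilon^2/2$ for all $r>1$.

**Fact 2.1** (Group privacy [BS16]). *For an $\varepsilon$-CDP mechanism and inputs differing in $N$ records, $D_2(Q\|Q')\le\varepsilon^2N^2$.*

**Shuffle Privacy.** In round $t$ of a *sequential protocol*, the analyzer uses the transcript and its coins to select a batch size $b_t\ge1$ and a randomizer. Then $b_t$ new users apply the randomizer, each producing finitely many messages from a countable set. The analyzer sees the multiset of these messages. We require $\sum_tb_t\le n$. The protocol *has $k$ batch sizes* if every $b_t$ lies in a set of $k$ integers fixed in advance.

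**Definition 2.2** ([BCJM21]). A sequential protocol is *robustly* private if, for each round it can select and each $b'\in[b_t/3,b_t]$, the multiset produced by $b'$ users is private.

The protocols of [CJMP22] are robustly $(\varepsilon,\delta)$-DP after rescaling $\varepsilon$ by a constant. Our proofs apply equally when the shuffler is replaced by secure summation in a countable abelian group.

**Stochastic Convex Optimization.** The parameter space $\Theta$ is a closed convex subset of the unit ball in $\mathbb R^d$. Losses $\ell(\cdot,x)$ are convex and $1$-Lipschitz unless stated otherwise. Users hold independent samples from $\mathcal D$, and $F(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x)$. A protocol is *$\alpha$-accurate* if its output $\hat\theta\in\Theta$ satisfies $\mathbb EF(\hat\theta)\le\min_\Theta F+\alpha$ for every $\mathcal D$. Write
$$n_0=\frac{\sqrt d}{\varepsilon\alpha},\qquad\Lambda=\min\{1/\alpha,\ d^{1/36}\}.$$
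We always assume that $\Lambda$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Vector Chasing

This section gives the two-party lower bound behind our results. Its proof is in Appendix A.

### 3.1 Priced Protocols

Alice holds $A$ and Bob holds $B$, two independent Haar matrices in $SO(m)$. Let $w_0=e_1$, and let
$$w_j=Aw_{j-1}\ \text{ for odd }j,\qquad w_j=Bw_{j-1}\ \text{ for even }j.$$
They want to publish a vector correlated with $w_T$. We charge each round a price that limits what it reveals.

**Definition 3.1.** A *priced protocol* has public coins and a bounded number of rounds. Before round $t$, the public history determines a price $\kappa_t\ge0$ and one of two actions.

- In a *split* round, Alice and Bob simultaneously publish samples from channels $Q(\cdot\mid A)$ and $Q'(\cdot\mid B)$, using independent randomness.
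- In a *joint* round, one sample from a channel $Q(\cdot\mid A,B)$ is published.

All outputs are countable. The protocol is *Rényi-priced* if each channel $Q$ has a reference law $Q_0$ such that $D_2(Q\|Q_0)\le\kappa_t$ on every input. It is *Fisher-priced* if each $Q(o\mid\cdot)$ is either zero or a positive $C^1$ function of the matrix entries, and on every input
$$\sum_o\frac{\|\nabla Q(o\mid\cdot)\|_F^2}{Q(o\mid\cdot)}\le\frac{m\kappa_t}8.$$

**Definition 3.2.** Given $\kappa>0$, divide the rounds greedily into *phases*. A phase consists of one round of any price, followed by as many rounds as fit within total price $\kappa$. A protocol is *$(S,\kappa,\Gamma,\gamma)$-bounded* if every execution has at most $S$ phases, total price at most $\Gamma m$, and total price at most $\gamma$ in joint rounds.

### 3.2 The Chasing Bound

**Theorem 3.3.** *Let $\Gamma,\gamma\ge1$, $\zeta\in(0,1)$, $S\le T/4$, and $m\ge600\gamma(\Gamma+T)/\zeta^3$. Suppose an $(S,\kappa,\Gamma,\gamma)$-bounded protocol outputs $v$ with $\|v\|\le1$.*

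1. *If it is Rényi-priced and $\kappa\le m/64$, then $\mathbb E\langle v,w_T\rangle^2\le e^{-T/8}+CT\zeta$.*
2. *If it is Fisher-priced, then $\mathbb E\langle v,w_T\rangle^2\le CT(\zeta+\kappa/m)$.*

We outline the first claim. Let $x_j(s)$ be the largest expected mass of $w_j$ that its recipient can capture in a low-dimensional subspace after $s$ phases. The part of $w_{j-1}$ captured before a phase may be passed on in full. The part captured during the phase can be passed on only at a constant-factor loss, since sending a new direction accurately costs $\Omega(m)$. This gives
$$x_j(s+1)\le\tfrac12x_{j-1}(s)+\tfrac12x_{j-1}(s+1)+C\zeta.$$
The coefficients sum to exactly one, so the errors add over $T$ steps rather than multiply. This is why polynomial dimension suffices.

## 4 Convex Optimization

We now embed vector chasing in SCO. Complete proofs for this section are in Appendix B.

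### 4.1 Hard Distributions

Let $\phi_\beta(t)$ equal $\beta t^2/2$ for $0\le t\le1/\beta$ and $t-1/(2\beta)$ for larger $t$. Let $\phi_\infty(t)=t$. A data point is a pair $x=(M,h)$ with $\|M\|_{\rm op}\le1$, and its loss is
$$\ell(\theta,x)=\phi_\beta(\|M\theta-h\|).$$
This loss is convex, $1$-Lipschitz, and $\beta$-smooth.

**Definition 4.1.** Fix an even $T$ and $p\le1/12$. Set
$$T'=10^6T,\qquad\tau=\frac1{2\sqrt{T'}},\qquad\Delta=\frac{\tau}{6\sqrt T}=\frac1{12000\,T},\qquad\eta=\frac\Delta{1000}.$$
Write $\theta=(y,z)\in\mathbb R^m\times\mathbb R^m$. Given $A$ and $B$, each user draws her own $m\times m$ standard Gaussian matrix $G$ and one of three roles.

- With probability $p/2$ she is an *$A$-user*. She sets $X=A+\eta G/\sqrt m$ and has loss $\phi_\beta(\frac13\|z-Xy\|)$.
- With probability $p/2$ she is a *$B$-user*. She sets $X=B+\eta G/\sqrt m$ and has loss $\phi_\beta(\frac13\|(y-Xz,\ \langle w_0,y\rangle-\tau)\|)$.
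- Otherwise she is *idle* and has loss zero.

If $\|X\|_{\rm op}>2$, her loss is replaced by zero. Every loss then has the form above. Let $\sigma=p\,\phi_\beta(\Delta/4)$.

Solving this instance requires a vector correlated with $w_T$.

**Lemma 4.2.** *Let $T\le\Lambda$ and $m\ge\Lambda^{34}$. With probability at least $1-1/\Lambda$ over $(A,B)$, both of the following hold.*

1. *Some $\theta^\circ$ in the unit ball has $F(\theta^\circ)\le0.03\sigma$.*
2. *Every $\theta$ in the unit ball with $\langle w_T,y\rangle\le\tau/2$ has $F(\theta)\ge\sigma/3$.*

Set $\chi=0$ for robustly $\varepsilon$-CDP protocols and $\chi=2$ for robustly $(\varepsilon,\delta)$-DP protocols.

**Lemma 4.3.** *There are absolute constants $c_1>0$ and even $T_0$ with the following property. Let $T_0\le T\le\Lambda$, $m\ge\Lambda^{34}$, and $\varepsilon pn\le\Lambda^2\sqrt m$. Run a robustly private sequential protocol on Definition 4.1 with random $(A,B)$, and suppose that*
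$$\mathbb E\sum_t\min\Big\{1,\Big(\frac{b_t}{b^*}\Big)^2\Big\}\le c_1T,\qquad\text{where }\ b^*=\frac{\sqrt m}{\varepsilon pT^\chi}.\tag{1}$$
*Then any output $\hat y$ of norm at most one satisfies $\langle w_T,\hat y\rangle\le\tau/2$ with probability at least $0.9$. The same holds if idle users have other data independent of $(A,B)$.*

The proof divides each batch into two halves, one containing the $A$-users and one containing the $B$-users. By robustness, each half is private on its own, so the round becomes a split round. The rare batches that cannot be divided this way become joint rounds.

### 4.2 Sequentially Interactive Protocols

**Unrestricted batches.** Our main theorem places no condition on the batch sizes.

**Theorem 4.4.** *There are $\Theta$ and $\ell$ for which every $\alpha$-accurate, robustly $\varepsilon$-CDP sequential protocol has*
$$n\ge c\,\frac{\sqrt d}{\varepsilon\alpha}\,\log\min\{d,1/\alpha\}.$$

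An adaptive protocol could identify $T$ and tune its batches to it. We therefore combine $\Theta(\log\Lambda)$ values of $T$ in one distribution. Most of them must be solved, and each batch contributes substantially to only a constant number.

**Few batch sizes.** When the available sizes are fixed in advance, we choose a $T$ that none of them suits.

**Theorem 4.5.** *There are $\Theta$ and $\ell$ for which every $\alpha$-accurate sequential protocol with $k$ batch sizes has*
$$n\ge c\,n_0\Lambda^{1/(2k)}\ \text{ under robust }\varepsilon\text{-CDP},\qquad n\ge c\,n_0\Lambda^{2/(5^k-1)}\ \text{ under robust }(\varepsilon,\delta)\text{-DP}.$$

For $k=1$ and $d\ge\alpha^{-36}$, both bounds say that $\alpha=\Omega(\rho^{2/3})$.

**Smooth and strongly convex $\ell$.** The remaining sequential guarantees of [CJMP22] are also tight for equal batches.

**Theorem 4.6.** *Let $d\ge\alpha^{-36}$ and $1\le\beta\le1/\alpha$. There are $\Theta$ and a $\beta$-smooth $\ell$ for which every $\alpha$-accurate sequential protocol with one batch size, robustly private in either sense, has*
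$$n\ge c\,n_0(\beta/\alpha)^{1/4}.$$
*The same bound holds for accuracy $\alpha/2$ and a loss that is $2$-Lipschitz, $2\beta$-smooth, and $\lambda$-strongly convex with $\lambda=\alpha$.*

The first claim reads $\alpha=\Omega(\beta^{1/5}\rho^{4/5})$. In the second, take $n$ just below the threshold. The excess loss then exceeds $\alpha^2/(2\lambda)=\Omega(\beta^{1/2}\rho^2/\lambda^{3/2})$, which is $\Omega(\rho^{4/3}/\lambda)$ when $\beta=1/\alpha$. These are the strongly convex bounds of [CJMP22] at this value of $\lambda$, where a single run of their equal-batch protocol attains them.

### 4.3 Fully Interactive Protocol

The binomial noise in [CJMP22] gives approximate DP. For a comparison under CDP, we use the Poisson binomial mechanism [COK22, Theorem 2.1]. With $b$ users holding vectors of norm at most one and parameters $g\in\mathbb N$, $\vartheta\le1/4$, it releases coordinatewise sums of binomial samples. It has Rényi divergence $O(rdg\vartheta^2/b)$ at every order $r>1$. It gives an unbiased estimate of the mean with variance $O(1/(bg\vartheta^2))$.

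Sending each binomial sample as $g$ labeled bits makes this a shuffle protocol. Reducing $b$ to $b/3$ only triples the divergence bound. We thus obtain robust $\varepsilon$-CDP mean estimation with variance $O(d/(\varepsilon b)^2)$. Substituting it into the protocols of [CJMP22] gives their sequential rates under CDP, as well as the following.

**Proposition 4.7.** *There is a robustly $\varepsilon$-CDP fully interactive protocol that is $\alpha$-accurate with $O(n_0+1/\alpha^2)$ users.*

When $d\ge1/\alpha^2$, Theorem 4.4 therefore shows that sequential protocols need $\Omega(\log(1/\alpha))$ times as many users.

## A Proofs for Vector Chasing

### A.1 Predicting a Rotation

Let $\Pi_U$ be the orthogonal projector onto a subspace $U$. For an orthogonal projector $P$, let $P^U$ project onto $(\operatorname{im}P+AU)\cap(AU)^\perp$. Its rank is at most that of $P$. Since $\operatorname{im}P+AU=AU\oplus\operatorname{im}P^U$, we have
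$$\|PAu\|^2\le\|\Pi_Uu\|^2+\|P^UA(u-\Pi_Uu)\|^2,\tag{2}$$
$$\|P^UAr\|\le\|P^VAr\|\qquad\text{whenever }U\subseteq V\text{ and }r\perp V.\tag{3}$$

**Lemma A.1.** *Let $A$ be Haar on $SO(m)$, conditioned on its restriction to a fixed subspace $U_0$. Suppose a random variable $Z$ determines*

- *subspaces $U_0\subseteq U_1\subseteq\dots\subseteq U_{M+1}$ of dimension at most $m/2$,*
- *vectors $g_i\in U_{i+1}\cap U_i^\perp$ of norm at most one, and*
- *projectors $P_i$ of rank at most $R$.*

*Then*
$$\sum_{i=1}^M\mathbb E\|P_i^{U_i}Ag_i\|^2\le\frac8m\big(I(A;Z)+MR\big).$$

*Proof.* First let $A$ and $Z$ be independent, and fix $Z$. The restriction of $A$ to $U_i$ determines $P_i^{U_i}$ and all earlier terms of the sum. Given this restriction, $Ag_i$ is distributed as $\|g_i\|\,G/\|G\|$, where $G$ is standard Gaussian in $(AU_i)^\perp$. This space has dimension $m'\ge m/2$. Jensen's inequality, conditioning on $G/\|G\|$, gives
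$$\mathbb E\exp\Big(\frac{m'}4\|P_i^{U_i}Ag_i\|^2\Big)\le\mathbb E\exp\Big(\frac14\|P_i^{U_i}G\|^2\Big)\le2^{R/2}.$$
Hence $\mathbb E\exp\big(\frac m8\sum_i\|P_i^{U_i}Ag_i\|^2\big)\le e^{MR}$ under the product law. The Donsker–Varadhan inequality gives the claim under the joint law. ∎

### A.2 Information Bounds

Fix the public coins. Write $W_j=(w_0,\dots,w_j)$, and let $W$ be any $W_j$ with $j\le T$. Each step of the chain queries one matrix at a known vector. By induction, $A$ and $B$ are independent given $W$, and each is Haar conditioned on its restriction to the span of its queries.

For $Y$ that includes $W$, define
$$J(Z\mid Y)=\begin{cases}I(A;Z\mid Y)&\text{in the Rényi case},\\[2pt] \frac8m\,\mathbb E\|\nabla_A\log f(Z\mid A,Y)\|_F^2&\text{in the Fisher case},\end{cases}$$
where $f$ is the conditional density. Both versions are nonnegative and obey the chain rule. Both satisfy $J(Z_1,\dots,Z_M\mid Y)\le M\,J(Z_1\mid Y)$ when the $Z_i$ are i.i.d. given $(A,Y)$. Moreover,
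$$I(A;Z\mid W)\le J(Z\mid W).\tag{4}$$

In the Fisher case, (4) follows from the log-Sobolev inequality on $SO(m')$ [Mec19, Theorem 5.16]:
$$\operatorname{Ent}f\le\frac2{m'-2}\,\mathbb E\frac{\|\nabla f\|_F^2}f.$$
Given $W$, the matrix $A$ is uniform on an isometric copy of $SO(m')$ with $m'\ge m/2$. Apply the inequality to $f(z\mid\cdot\,,W)$ and integrate over $z$.

**Lemma A.2.** *Let $H$ be the transcript at a stopping time, listing Alice's message first in split rounds. Then $J(H\mid W)\le\Gamma m$ and $J(B\mid W,H)\le\gamma$.*

*Proof.* Given $B$ and the past, a message from Bob adds nothing to $J$, and any other message adds at most its price. Since $J(B\mid W)=0$, we get $J(H\mid W)\le J(H\mid W,B)\le\Gamma m$.

For the second claim in the Rényi case, let $O$ be a message following history $Y$. Then
$$I(A;B\mid Y,O)\le I(A;B\mid Y)+I(A;O\mid B,Y),$$
and likewise with $A$ and $B$ exchanged. So a message depending on one matrix cannot increase their conditional mutual information, and a joint message increases it by at most its price.

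In the Fisher case, let $f_1(B)$ and $f_2(A,B)$ be the products of the likelihoods of Bob's messages and of the joint messages. The posterior density of $B$ given $(A,W,H)$ is proportional to $f_1f_2$. Its score is therefore
$$\nabla_A\log f_2-\mathbb E[\nabla_A\log f_2\mid A,W,H].$$
The scores of the joint messages are martingale differences, so $\mathbb E\|\nabla_A\log f_2\|_F^2\le m\gamma/8$. Centering cannot increase this second moment. ∎

### A.3 Proof of Theorem 3.3

Set
$$M_1=\lceil\Gamma/\zeta\rceil,\qquad M_2=\lceil M_1/\zeta\rceil,\qquad R=T+M_1+M_2.$$
The assumption on $m$ gives $\gamma R/m\le\zeta/100$. Let $H_s$ be the transcript after $s$ phases, padding with empty phases if necessary.

For $1\le j\le T$, let $x_j(s)$ be the supremum of $\mathbb E\|Pw_j\|^2$ over projectors $P$ of rank at most $R$ that are computed from $H_s$, $W_{j-1}$, and the matrix *not* used in step $j$. Allowing extra independent randomness does not change the supremum. Put $x_0(s)=1$. Then $\mathbb E\langle v,w_T\rangle^2\le x_T(S)$.

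The recursions below are trivial for $j=1$. For $j\ge2$, we write the argument for the case that step $j$ uses $A$; the other case is symmetric. Let $W=W_{j-2}$ and $u=w_{j-1}=Bw_{j-2}$. Let $U_0$ be the span of the queries to $A$ whose answers appear in $W$.

**Before communication.** An admissible $P$ at $s=0$ is a function of $(W,B)$. Applying (2) with $U=U_0$ gives $x_j(0)\le x_{j-1}(0)+2R/m$. Also $x_1(0)=R/m$. Hence $x_j(0)\le2jR/m$. This calculation needs only $j\le R\le m/2$. Taking $R=j$ gives a bound that we use later:
$$\mathbb E\langle w_0,w_j\rangle^2\le2j^2/m\qquad(1\le j\le m/2).\tag{5}$$

**One phase.** Fix a rule $P$ admissible for $x_j(s+1)$. Let $Y$ consist of $W$, $H_s$, and Alice's message in the first round of phase $s+1$, if that round is split.

Given $(A,W,H_s)$, this message is independent of $B$. So a subspace of dimension at most $R$ generated from $(A,Y)$ and fresh randomness captures expected mass at most $x_{j-1}(s)$ of $u$. The remaining messages of the phase that depend on $A$ have total price at most $\kappa+\gamma$.

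**The Fisher case.** Given $(A,Y)$, draw $M_1$ independent copies $Z_i$ of $(B,H_{s+1})$. Each copy determines values $u_i,P_i$ of $u,P$. By (4) and Lemma A.2,
$$I(A;Y,Z_1,\dots,Z_{M_1}\mid W)\le\Gamma m+M_1(\kappa+2\gamma).$$
Let $U_i=U_0+\operatorname{span}(u_1,\dots,u_{i-1})$ and $g_i=u_i-\Pi_{U_i}u_i$. Since $U_i$ is independent of $u_i$ given $(A,Y)$, we have $\mathbb E\|\Pi_{U_i}u_i\|^2\le x_{j-1}(s)$. Each $\|P_iAu_i\|$ has the law of $\|Pw_j\|$. Averaging (2) over $i$ and applying Lemma A.1 gives
$$x_j(s+1)\le x_{j-1}(s)+C(\zeta+\kappa/m).$$
Iterating $S<T$ times and using the bound at $s=0$ proves claim 2.

**The Rényi case.** We use two layers of copies. Given $(A,Y)$, draw $Z_1,\dots,Z_{M_1}$ independently. Each $Z_i$ consists of

- a copy $H^i$ of $H_{s+1}$;
- independent copies $B^{i,1},\dots,B^{i,M_2}$ of $B$ given $(A,W,H_{s+1}=H^i)$;
- an independent uniform index $l_i\in[M_2]$.

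Each pair $(H^i,B^{i,l})$ determines values $u_{i,l},P_{i,l}$. Starting from $U_1=U_0$, define
$$U_{i,l}=U_i+\operatorname{span}(u_{i,1},\dots,u_{i,l-1}),\qquad(V_i,u_i,P_i)=(U_{i,l_i},u_{i,l_i},P_{i,l_i}).$$
Decompose $u_i$ into three orthogonal parts:
$$a_i=\Pi_{U_i}u_i,\qquad h_i=\Pi_{V_i}u_i-a_i,\qquad r_i=u_i-\Pi_{V_i}u_i.$$
Let $E_i$ be the event $\|P_i^{U_i}Ah_i\|^2>\frac14\|h_i\|^2$. Set $U_{i+1}=U_i+\operatorname{span}(h_i)$ on $E_i$, and $U_{i+1}=U_i$ otherwise. All these subspaces have dimension at most $R$. By (2) and (3),
$$\|P_iAu_i\|^2\le\|a_i\|^2+\tfrac12\|h_i\|^2+2\cdot\mathbf 1_{E_i}+2\|P_i^{V_i}Ar_i\|^2.\tag{6}$$
We bound the terms in turn.

*The first two terms.* The subspace $U_i$ is independent of $u_i$ given $(A,Y)$. The subspace $V_i$ is independent of $u_i$ given $(A,W,H^i)$. Therefore
$$\mathbb E\|a_i\|^2\le x_{j-1}(s),\qquad\mathbb E\big(\|a_i\|^2+\|h_i\|^2\big)\le x_{j-1}(s+1).$$

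*The third term.* Let $Z_i^*=Z_i$ on $E_i$, and let $Z_i^*=\bot$ otherwise. Then $(W,Z^*_{<i})$ determines $U_i$. We claim that
$$I(A;Z_i^*\mid Y,Z^*_{<i})\le\kappa\Pr[E_i]+3\gamma R.\tag{7}$$

One way to generate $Z_i$ is to draw $B^{i,1}$ given $(A,Y)$, finish the phase with that matrix, and then draw the other copies and $l_i$. Define a law $\nu_Y$ by making two changes to this procedure. Omit $A$ from the conditioning in every draw of $B$, and replace every channel that depends on $A$ by its reference law.

The log-likelihood ratio of the true conditional law of $Z_i$ against $\nu_Y$ is $L=L_0+L_1+\dots+L_{M_2}$. Here $L_0$ comes from the messages, and $L_l$ comes from the draw of $B^{i,l}$.

For $l\ge1$, Lemma A.2 gives $\mathbb EL_l\le\gamma$. Also $\mathbb Ee^{-L_l}\le1$, so $\mathbb E(L_l)_+\le\gamma+1$. Next, a message of price $\kappa_t$ multiplies $e^{L_0}$ by a factor with conditional mean at most $e^{\kappa_t}$. Thus $\mathbb Ee^{L_0-\kappa-\gamma}\le1$, which implies
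$$\mathbb E[\mathbf 1_{E_i}L_0]\le\kappa\Pr[E_i]+\gamma+1.$$
The left side of (7) is at most the expected relative entropy of the law of $Z_i^*$, given $(A,Y,Z^*_{<i})$, against $\frac12\nu_Y+\frac12\delta_\bot$. That is at most $\log2+\mathbb E[\mathbf 1_{E_i}L]$, which proves (7).

Now apply Lemma A.1, conditionally on $W$, to $(Y,Z_1^*,\dots,Z^*_{M_1})$. On $E_i$, use the vector $h_i/\|h_i\|$ and the projector $P_i$. Otherwise use zero for both. With $\pi=\frac1{M_1}\sum_i\Pr[E_i]$, we obtain
$$\frac\pi4\le\frac{8\Gamma}{M_1}+\frac{8\kappa}m\,\pi+\frac{32\gamma R}m.$$
Since $\kappa\le m/64$, this gives $\pi\le C\zeta$.

*The fourth term.* The proof of (7) with $E_i$ replaced by the sure event gives $I(A;Z_i\mid Y,Z^*_{<i})\le\kappa+3\gamma R\le m$. Hence
$$I(A;Y,Z^*_{<i},Z_i\mid W)\le(\Gamma+M_1)m.$$
Apply Lemma A.1 to the chain $U_{i,1}\subseteq\dots\subseteq U_{i,M_2+1}$, with vectors $u_{i,l}-\Pi_{U_{i,l}}u_{i,l}$ and projectors $P_{i,l}$. Because $l_i$ is uniform and independent,
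$$\mathbb E\|P_i^{V_i}Ar_i\|^2\le\frac{8(\Gamma+M_1)}{M_2}+\frac{8R}m\le C\zeta.$$

Averaging (6) over $i$ now yields
$$x_j(s+1)\le\tfrac12x_{j-1}(s)+\tfrac12x_{j-1}(s+1)+C\zeta.$$
Induction on $j$ gives $x_j(s)\le\Pr[\mathrm{Bin}(j,1/2)\le s]+Cj\zeta$. For $j=T$ and $s=S\le T/4$, Hoeffding's inequality bounds the probability by $e^{-T/8}$. This proves claim 1. ∎

## B Proofs for Section 4

### B.1 Proofs for Section 4.1

*Proof of Lemma 4.2.* By (5) and Markov's inequality, except with probability $64T'^7/m\le1/\Lambda$,
$$|\langle w_0,w_{2i}\rangle|\le T'^{-2}\qquad\text{for all }1\le i\le2T'.$$
Assume this event. Put $v_i=(BA)^iw_0$ for $i\in\mathbb Z$, so that $\langle v_i,v_l\rangle=\langle w_0,w_{2|i-l|}\rangle$. Any $2T'$ consecutive vectors $v_i$ then have a Gram matrix of norm at most $2$. Define the noiseless residuals
$$r_A=\|z-Ay\|,\qquad r_B=\|(y-Bz,\ \langle w_0,y\rangle-\tau)\|.$$
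Except with probability $e^{-m/2}$, a user has $\|G\|_{\rm op}\le3\sqrt m$. In that case $\|X\|_{\rm op}\le2$, and her residual is within $3\eta=0.003\Delta$ of the noiseless one throughout the unit ball.

For claim 1, take
$$y^\circ=\tau\sum_{|i|<T'}\Big(1-\frac{|i|}{T'}\Big)v_i,\qquad z^\circ=Ay^\circ.$$
Then $\|\theta^\circ\|^2\le4\tau^2T'=1$ and $r_A=0$. The vector $y^\circ-BAy^\circ$ combines $2T'$ consecutive $v_i$ with coefficients $\pm\tau/T'$, so its norm is at most $2\tau/\sqrt{T'}$. Also $|\langle w_0,y^\circ\rangle-\tau|\le\tau/T'$. Thus $r_B\le3\tau/\sqrt{T'}=0.018\Delta$, and
$$F(\theta^\circ)\le p\,\phi_\beta(0.007\Delta)+pe^{-m/2}\phi_\beta(2)\le\big(0.028+e^{-m/2}(8/\Delta)^2\big)\sigma\le0.03\sigma.$$
The middle step uses convexity and the inequality $\phi_\beta(st)\le s^2\phi_\beta(t)$ for $s\ge1$.

For claim 2, telescope over $1\le j\le T$:
$$\langle w_T,y\rangle-\langle w_0,y\rangle=\Big\langle\sum_{j\text{ odd}}w_j,\ z-Ay\Big\rangle+\Big\langle\sum_{j\text{ even}}w_j,\ y-Bz\Big\rangle.$$
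Both sums have norm at most $\sqrt T$. Hence $\tau-\langle w_T,y\rangle\le3\sqrt T\max\{r_A,r_B\}$. If $\langle w_T,y\rangle\le\tau/2$, one residual is at least $\Delta$, and
$$F(\theta)\ge\tfrac p2(1-e^{-m/2})\,\phi_\beta(0.997\Delta/3)\ge\sigma/3.\qquad∎$$

To price rounds under approximate DP, we use the users' Gaussian perturbations.

**Lemma B.1.** *Run an $(\varepsilon,\delta)$-DP mechanism on $N$ non-idle users with fixed roles and on other fixed data. Its output law $Q$ satisfies*
$$\sum_o\frac{\|\nabla_{A,B}Q(o)\|_F^2}{Q(o)}\le\frac{16\varepsilon^2N^2m}{\eta^2}.$$

*Proof.* A user's record is a fixed function of her Gaussian matrix $X$. So each $Q(o)$ is smooth, and it is either positive everywhere or identically zero.

Fix one user, and let $Q_g$ be the output law given that her noise is $G=g$. Her contribution to $\nabla Q(o)$ is $(\sqrt m/\eta)\,\mathbb E[G\,Q_G(o)]$. Write
$$Q_g(o)=Q(o)\big(1+f_g(o)\big)+e_g(o),$$
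where $f_g$ is $Q_g/Q-1$ clipped to $[-2\varepsilon,2\varepsilon]$. The laws $Q_g$ and $Q$ satisfy the DP inequality in both directions, so $\sum_o|e_g(o)|\le2\delta$. Also $\mathbb E|e_G(o)|\le\mathbb E|Q_G(o)-Q(o)|\le2Q(o)$.

Testing against unit directions gives $\|\mathbb E[Gf_G(o)]\|_F\le2\varepsilon$. Cauchy–Schwarz gives
$$\|\mathbb E[Ge_G(o)]\|_F^2\le2Q(o)\,\mathbb E\big[\|G\|_F^2\,|e_G(o)|\big].$$
Therefore
$$\sum_o\frac{\|\mathbb E[G\,Q_G(o)]\|_F^2}{Q(o)}\le8\varepsilon^2+8\delta m^2\le16\varepsilon^2.$$
The triangle inequality over the $N$ users completes the proof. ∎

*Proof of Lemma 4.3.* We simulate the shuffle protocol by a priced protocol. Its public coins contain the analyzer's coins, all roles, and the idle users' data. Let $N_t$ count the non-idle users in round $t$. Given the past of the shuffle protocol, $N_t\sim\mathrm{Bin}(b_t,p)$.

If $N_t=0$, the round does not depend on either matrix and has price zero. If $1\le N_t\le b_t/3$, divide the batch into groups of sizes $\lfloor b_t/2\rfloor$ and $\lceil b_t/2\rceil$. Put all $A$-users in the first and all $B$-users in the second. Both groups have at least $b_t/3$ users, so each produces a private multiset. Alice and Bob publish these multisets, whose union is the shuffler's output. If $N_t>b_t/3$, run the entire batch as a joint round.

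Let $\zeta=c_2/T^2$ for a small constant $c_2$. We assign prices as follows.

- Under CDP, Fact 2.1 gives Rényi prices $\kappa_t=\varepsilon^2N_t^2$. The reference law replaces all non-idle records by a fixed record. The bound survives averaging over the Gaussian noise because $e^{D_2}$ is convex in its first argument. Take $\kappa=m/64$.
- Under $(\varepsilon,\delta)$-DP, Lemma B.1 gives Fisher prices $\kappa_t=CT^2\varepsilon^2N_t^2$. Take $\kappa=\zeta m$.

In both cases $\kappa_t/\kappa\le C\varepsilon^2N_t^2T^{2\chi}/m$, where $C$ depends on $c_2$. We now check the three bounds of Definition 3.2.

*Phases.* Take any phase except the last. Its rounds after the first, together with the first round of the next phase, have total price above $\kappa$. These sets of rounds are disjoint. So the number of phases is at most $1+\sum_t\min\{1,\kappa_t/\kappa\}$. The conditional second moment of $N_t$ is at most $p^2b_t^2+pb_t$. By Jensen's inequality and (1), the expected number of phases is at most
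$$1+Cc_1T+\frac{C\varepsilon^2T^4pn}m\le2+Cc_1T.$$
For small $c_1$ and large $T_0$, there are at most $T/4$ phases with probability at least $0.98$.

*Total price.* With probability at least $0.98$, we have $\sum_tN_t\le50pn$. Then $\sum_t\kappa_t\le CT^2(\varepsilon pn)^2\le\Gamma m$ for $\Gamma=C\Lambda^6$.

*Joint price.* For $N\sim\mathrm{Bin}(b,p)$ with $p\le1/12$, size-biasing and Hoeffding's inequality give
$$\mathbb E[N^2\mathbf 1_{N>b/3}]\le pb^2\Pr[\mathrm{Bin}(b-1,p)>b/3-1]\le Cpb.$$
The expected joint price is thus at most $CT^2\varepsilon^2pn$. With probability at least $0.98$, the joint price is at most $\gamma=C\Lambda^4\sqrt m$.

Stop and output $v=0$ before any round that would violate one of these bounds. Otherwise output $v=\hat y$. Since $m\ge\Lambda^{34}$,
$$600\gamma(\Gamma+T)/\zeta^3\le C\Lambda^{16}\sqrt m\le m.$$
Theorem 3.3 therefore gives $\mathbb E\langle v,w_T\rangle^2\le e^{-T/8}+C'c_2/T$, with $C'$ independent of $c_2$. Choose $c_2$ first, and then $c_1$ and $T_0$, so that this is at most $0.01\tau^2$. Then $\Pr[\langle v,w_T\rangle>\tau/2]\le0.04$. The simulation stops early with probability at most $0.06$, and the lemma follows. ∎

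### B.2 Proofs for Section 4.2

*Proof of Theorem 4.4.* Let $T_1,\dots,T_K$ be the powers of two in $[T_0,\sqrt\Lambda]$, so $K=\Theta(\log\Lambda)$. We may assume $n\le Kn_0$. Put $m=\lfloor d/(2K)\rfloor\ge\Lambda^{34}$. Let $\Theta$ be a product of $K$ balls in $\mathbb R^{2m}$, each of radius $1/\sqrt K$.

Draw independent matrices $(A_i,B_i)$ for each block. A user is assigned to block $i$ with probability
$$p_i=C_1\alpha T_i/\sqrt K,\qquad C_1=960000,$$
and otherwise has loss zero. These probabilities sum to at most $2C_1/\sqrt\Lambda\le1/12$.

A user assigned to block $i$ draws a non-idle loss $\ell_i$ from Definition 4.1, with $T=T_i$ and $\beta=\infty$. Her loss is $K^{-1/2}\ell_i(\sqrt K\theta_i)$, which again has the form $\|M\theta-h\|$ with $\|M\|_{\rm op}\le1$. This rescaling turns each block's $\sigma$ into $20\alpha/K$.

Lemma 4.3 applies to each block, with the users of other blocks treated as idle. Indeed, $\varepsilon p_in\le C_1T_i\sqrt{Kd}\le\Lambda^2\sqrt m$.

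Suppose (1) holds for at least half of the blocks. The conclusions of Lemma 4.2 hold for all blocks at once with probability at least $0.99$. Losses are nonnegative, and so is the excess loss outside this event. The expected excess loss is therefore at least
$$\frac{20\alpha}K\Big(\frac K2\cdot\frac{0.89}3-0.03K\Big)>\alpha,$$
which contradicts accuracy.

So (1) fails for at least $K/2$ blocks. For each of them, multiplying by $b_i^*=\sqrt m/(\varepsilon p_i)$ gives
$$\mathbb E\sum_t\min\Big\{b_i^*,\frac{b_t^2}{b_i^*}\Big\}>c_1T_ib_i^*=\frac{c_1\sqrt{mK}}{C_1\varepsilon\alpha}\ge c\,n_0.$$
The $b_i^*$ form a geometric progression with ratio two. Hence $\sum_i\min\{b_i^*,b^2/b_i^*\}\le4b$ for every $b>0$. Summing over the blocks gives $4n\ge cKn_0/2$. ∎

The other two theorems use a single block. Let $m=\lfloor d/2\rfloor$, and let $\Theta$ be the unit ball of $\mathbb R^{2m}$. Suppose $T_0\le T\le\Lambda$, $\varepsilon pn\le\Lambda^2\sqrt m$, and $\sigma\ge5\alpha$. Then (1) must fail, since otherwise the excess loss is at least $5\alpha(0.89/3-0.03)>\alpha$. Because $\sum_tb_t\le n$, some available batch size $b$ satisfies $\frac nb\min\{1,(b/b^*)^2\}>c_1T$. Writing $q=n/b$, this says
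$$c_1T<q<\frac{n^2}{c_1T(b^*)^2}.\tag{8}$$
In both proofs we may assume $n\le n_0\sqrt\Lambda$. This implies $\varepsilon pn\le\Lambda^2\sqrt m$ for every choice of $p$ made below.

*Proof of Theorem 4.5.* Take $\beta=\infty$ and $p=240000\,\alpha T$, so that $\sigma=5\alpha$. This choice is allowed for every even $T\in[T_0,c_3\Lambda]$, where $c_3$ is a small constant. Here $b^*=\Theta(n_0/T^{1+\chi})$. For each such $T$, (8) gives a batch size with
$$c_1T<q\le C(n/n_0)^2\,T^{1+2\chi}.$$

Start from $T_1=T_0$. While $T_i\le c_3\Lambda$, choose such a value $q_i$ for $T=T_i$, and let $T_{i+1}$ be the least even integer that is at least $q_i/c_1$. The $q_i$ strictly increase and take at most $k$ values. So $T_i>c_3\Lambda$ for some $i\le k+1$.

On the other hand, $T_{i+1}\le2q_i/c_1$. The ratios $t_i=T_i/T_0$ therefore satisfy
$$t_1=1,\qquad t_{i+1}\le\xi\,t_i^{1+2\chi},\qquad\text{where }\xi=C(n/n_0)^2\ge t_2\ge1.$$
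It follows that $c\Lambda\le\xi^k$ when $\chi=0$, and $c\Lambda\le\xi^{(5^k-1)/4}$ when $\chi=2$. Solving for $n$ gives both bounds. ∎

*Proof of Theorem 4.6.* Here $\Lambda=1/\alpha$, and there is only one value of $q$. We use $\phi_\beta(t)\ge\frac12\min\{\beta t^2,t\}$ on two distributions.

First take $T=T_0$ and $p=C\alpha$. Since $\beta\ge1$, we have $\sigma\ge5\alpha$. Then (8) gives $q\le C(n/n_0)^2$.

Next take $p=1/12$, and let $T$ be the largest even integer below $c\sqrt{\beta/\alpha}$. Since $\beta\le1/\alpha$, a small enough $c$ again gives $\sigma\ge5\alpha$. Then (8) gives $q>c_1T$. Combining the two bounds on $q$ proves the first claim.

For the second claim, add $\frac\alpha2\|\theta\|^2$ to every loss. The result has the stated regularity, and the added term lies in $[0,\alpha/2]$. Any protocol that is $\alpha/2$-accurate for the new loss is therefore $\alpha$-accurate for the original. ∎

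### B.3 Proof for Section 4.3

*Proof of Proposition 4.7.* We use the following bound from [CJMP22, Appendix B.2], which builds on [BFTT19]. Consider $L$-Lipschitz, $\beta$-smooth convex losses on a set of diameter $D$. Run $t$ steps of averaged, projected full-batch gradient descent, with step size $s\le2/\beta$ and unbiased noise of variance at most $V$. The expected excess population loss is at most
$$\frac{D^2}{2st}+\frac{s(L^2+V)}2+O\Big(\frac{L^2st}n\Big).$$
The last term comes from a stability argument that uses the same noise on neighboring datasets. The noise of the Poisson binomial mechanism depends on the data, so we account for it separately.

Compare the noisy iterates with noiseless gradient descent on the same sample. The map $\theta\mapsto\theta-s\nabla\hat F(\theta)$, where $\hat F$ is the empirical loss, is nonexpansive, and so is projection. This comparison alone is too weak at the scale we need, so we instead obtain stability from strong convexity, using the localization scheme of [FKT20].

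Let $s=\min\{n^{-1/2},\varepsilon/\sqrt d\}$ and fix $\theta_0\in\Theta$. For $i=1,\dots,\lfloor\log_2n\rfloor$, take $n_i=\lfloor2^{-i}n\rfloor$ new users with empirical loss $\hat F_i$, and put $s_i=16^{-i}s$. Let $\theta_i^*$ minimize
$$\hat F_i(\theta)+\frac{\lambda_i}2\|\theta-\theta_{i-1}\|^2,\qquad\lambda_i=\frac1{s_in_i},$$
over $\Theta$. Approximate it by $t_i=n_i^2$ projected subgradient steps, with step size $1/(\lambda_it)$ at step $t$. Each step estimates the mean subgradient by the mechanism of Section 4.3 with parameter $\varepsilon/\sqrt{t_i}$. The protocol is robustly $\varepsilon$-CDP by composition [BS16].

The estimates are unbiased, with second moment $O(1+d/\varepsilon^2)$. The standard bound for strongly convex stochastic subgradient descent, which needs no independence between noise and data, gives an output $\theta_i$ with
$$\mathbb E\|\theta_i-\theta_i^*\|^2=O\Big(\frac{d/\varepsilon^2}{\lambda_i^2t_i}\Big)=O\Big(\frac{s_i^2d}{\varepsilon^2}\Big)=O(256^{-i}).$$
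The exact minimizer $\theta_i^*$ is $O(1/(\lambda_in_i))=O(s_i)$-uniformly stable. So for any $\theta\in\Theta$ determined before stage $i$,
$$\mathbb E[F(\theta_i^*)-F(\theta)]\le\frac{\mathbb E\|\theta-\theta_{i-1}\|^2}{2s_in_i}+O(s_i).$$
Apply this with $\theta$ a minimizer of $F$ for $i=1$, and with $\theta=\theta_{i-1}^*$ for $i>1$. The $i$-th bound is $O(8^{-i}/(sn)+16^{-i}s)$. Replacing the last $\theta_i^*$ by $\theta_i$ costs $O(1/n)$. Summing gives excess loss $O(1/(sn)+s)=O(1/\sqrt n+\rho)$. ∎
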